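# Approximation by Heaviside plane waves on arbitrary domains: half as many derivatives suffice

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kainen, Kůrková and Vogt bounded the $L_2(\Omega)$-error of approximation by $n$ Heaviside plane waves, for $d$ odd and any $\Omega\subset\mathbb R^d$ of unit measure, by $n^{-1/2}$ times an $L_1$-Sobolev seminorm of order $d$. We obtain the same rate for every $d$ on the larger Besov space $\dot B^{d/2}_{2,1}$, and show that this is the largest homogeneous Besov space on which it holds. The worst error over the unit ball and over all such $\Omega$ lies between $0.41\,c_d(n+1)^{-1/2}$ and $2.23\,c_d(n+1)^{-1/2}$ for all $n$ and $d$, where $c_d^2=|S^{d-1}|/(2\pi)^d$. For $d\ge2$, the worst error on $\dot B^{d/p}_{p,1}$ has exact order $n^{-1/2-(1/p-1/2)/d}$ if $1\le p<2$ and $n^{-1/p}$ if $2\le p<\infty$. For $p<2$ this is also the exact order in the sup norm on $\mathbb R^d$.

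*Keywords:* Perceptron networks; Variation with respect to slabs; Critical Besov spaces; Partial coloring; Rates of approximation

## 1. Introduction

Write $\mathcal H_d$ for the family of *Heaviside plane waves* $x\mapsto\vartheta(v\cdot x-t)$ on $\mathbb R^d$, where $v\in S^{d-1}$, $t\in\mathbb R$ and $\vartheta=1_{[0,\infty)}$. Write $\operatorname{span}_n\mathcal H_d$ for the set of their linear combinations with at most $n$ terms. We study the errors

$$\sigma_n(f)=\sup_\Omega\ \lambda(\Omega)^{-1/2}\|f-\operatorname{span}_n\mathcal H_d\|_{L_2(\Omega)},\qquad \sigma_n^\infty(f)=\|f-\operatorname{span}_n\mathcal H_d\|_{\sup}.$$

Here $\lambda$ is Lebesgue measure, $\Omega$ runs over all sets with $0<\lambda(\Omega)<\infty$, and the sup norm is taken over $\mathbb R^d$. Both errors are invariant under dilation, and $\sigma_n\le\sigma_n^\infty$.

Kainen, Kůrková and Vogt [6] proved that, for $d$ odd and suitably decaying $f\in C^d(\mathbb R^d)$,

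$$\sigma_n(f)\le k_d\|f\|_{d,1,\infty}\,n^{-1/2},\qquad \|f\|_{d,1,\infty}=\max_{|\alpha|=d}\|D^\alpha f\|_1,\tag{1}$$

with $k_d\sim(\pi d)^{1/2}(e/2\pi)^{d/2}$. They bounded the variation of $f$ with respect to half-spaces and applied the Maurey–Jones–Barron theorem [2]. Finite variation in fact gives the rate $n^{-1/2-1/(2d)}$, in $L_2$ [14] and uniformly [12,19]. Later sufficient conditions for finite variation, on bounded domains, appear in [9,15].

In this paper we extend (1) to functions whose half-space variation need not be finite. In every dimension, $d/2$ derivatives in $L_2$, summed over dyadic scales, can replace $d$ derivatives in $L_1$ (Corollary 4.2). The resulting bound is sharp within a factor $5.4$, simultaneously for all $n$ and $d$ (Theorem 5.2), and its hypothesis is the weakest possible in the Besov scale (Corollary 5.5). We also determine the rate on each space $\dot B^{d/p}_{p,1}$ (Theorem 5.4). The upper bounds come from integral formulas that use slabs in place of half-spaces. A point lies in few of the slabs, so the weight function need not be integrable.

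The paper is arranged as follows. Section 2 defines variation with respect to slabs and proves an $L_2$ estimate. Section 3 treats the sup norm. Section 4 gives an explicit slab formula and the resulting upper bounds, and Section 5 gives lower bounds. Section 6 recovers (1) for all $d\ge2$, with a constant that decays at a faster exponential rate. Section 7 considers the Gaussian.

## 2. Variation with respect to slabs

All functions to be approximated are real. We write $\|\cdot\|_p$ for the norm of $L_p(\mathbb R^d)$, and $C_0$ for the continuous functions vanishing at infinity. The letters $C,c$ denote positive constants that depend only on $d$ and $p$ unless otherwise indicated.

A *slab* is a set $S=\{x:s\le v\cdot x<t\}$ with $v\in S^{d-1}$ and $-\infty<s<t\le\infty$. Thus $1_S\in\operatorname{span}_2\mathcal H_d$. A *slab representation* of $f$ consists of a $\sigma$-finite measure $\tau$ on a standard Borel space, a Borel family of slabs $S_y$, and a real Borel function $a$, such that for every $x\in\mathbb R^d$

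$$f(x)=\int a(y)1_{S_y}(x)\,d\tau(y),\qquad \int 1_{S_y}(x)\,d\tau(y)\le1.\tag{2}$$

The total mass of $\tau$ may be infinite. For $1\le p<\infty$, let $V_p(f)$ be the infimum of $\|a\|_{L_p(\tau)}$ over all such representations. This functional is dilation invariant, and $\|f\|_{\sup}\le V_p(f)$ by Hölder's inequality. On the line it is akin to the atomic $U^p$-norm of Koch and Tataru [7]. Variation norms that charge less for small atoms are studied in [4].

If $f(x)=\int w(v,t)\vartheta(v\cdot x-t)\,dv\,dt$, the choice $d\tau=|w|\,dv\,dt/\|w\|_{L_1}$ gives $V_p(f)\le\|w\|_{L_1}$. So $V_p(f)$ never exceeds the quantity estimated in [6].

**Lemma 2.1.** *If $f=\sum_jf_j$ pointwise, then $V_p(f)\le\sum_jV_p(f_j)$.*

**Proof.** Take representations $(\tau_j,a_j)$ of the nonzero $f_j$, with $m_j=\|a_j\|_{L_p(\tau_j)}$ and $m=\sum m_j<\infty$. Put $\theta_j=m_j/m$. On the disjoint union of the parameter spaces, use the measures $\theta_j\tau_j$ and the weights $a_j/\theta_j$. Then (2) holds, and $\int|a|^pd\tau=\sum\theta_j^{1-p}m_j^p=m^p$. □

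The next theorem is a form of Maurey's sampling argument.

**Theorem 2.2.** *For every Borel probability measure $\mu$ on $\mathbb R^d$ and every $n\ge1$,*

$$\|f-\operatorname{span}_n\mathcal H_d\|_{L_2(\mu)}\le\sqrt2\,V_2(f)\,(n+1)^{-1/2}.$$

**Proof.** By homogeneity, consider a representation with $\int a^2d\tau=1$. Draw $y$ from the probability measure $a^2d\tau$ and set $Z(x)=1_{S_y}(x)/a(y)$. By (2), $\mathbb EZ(x)=f(x)$ and $\mathbb EZ(x)^2\le1$.

Let $m=\lfloor n/2\rfloor$ and $g=(Z_1+\dots+Z_m)/(m+1)$, where the $Z_i$ are independent copies of $Z$. Then $g\in\operatorname{span}_n\mathcal H_d$ and

$$\mathbb E\,(f(x)-g(x))^2\le\frac{f(x)^2+m(1-f(x)^2)}{(m+1)^2}\le\frac1{m+1}\le\frac2{n+1}.$$

Integrate with respect to $\mu$ and choose a realization whose squared error is at most the mean. □

## 3. Rates of approximation in the sup norm

In this section we bound $\sigma^\infty_n(f)$ in terms of $V_p(f)$, by sampling when $p=2$ and by partial coloring when $p<2$.

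Given finitely many closed half-spaces, associate with each point $x$ the set of those that contain $x$. It is standard that these sets form a family of VC-dimension at most $d$. We use three known facts, the first two of which depend on this.

(a) By Sauer's lemma, for any $N$ slabs the vector $(1_{S_i}(x))_{i\le N}$ takes at most $(2N+1)^d$ values.

(b) Give finitely many half-spaces nonnegative weights with sum $W$. Let the distance between two points be the total weight of the half-spaces that contain exactly one of them. By Haussler's packing theorem [5], for each integer $M\ge1$ there is a set of at most $M$ points within distance $CWM^{-1/d}$ of every point.

(c) Let $r_j\in\mathbb R^m$ be finitely many vectors, and let $b_j\ge0$ satisfy $\sum_j\exp(-b_j^2/16)\le m/16$. Then some $\chi\in[-1,1]^m$ has at least $m/2$ coordinates equal to $\pm1$ and satisfies $|\chi\cdot r_j|\le b_j|r_j|$ for all $j$. This is the partial coloring lemma of Lovett and Meka [11], with their rounding tolerance sent to zero by compactness.

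Put $\varepsilon_n=(2d\ln(4n+2)/n)^{1/2}$.

**Lemma 3.1.** *Let $Z=\zeta1_S$, where the number $\zeta$ and the slab $S$ are random, $|\zeta|\le B$, and $\mathbb EZ(x)^2\le s^2$ for all $x$. For independent copies $Z_i$,*

$$\mathbb E\Big\|\frac1n\sum_{i=1}^nZ_i-\mathbb EZ\Big\|_{\sup}\le2s\varepsilon_n+4B\varepsilon_n^2.$$

**Proof.** Let $U^2=\mathbb E\|n^{-1}\sum Z_i^2\|_{\sup}$. For a finite set $A\subset\mathbb R^n$ and a vector $\epsilon$ of independent random signs,

$$\mathbb E\max_{r\in A}|\epsilon\cdot r|\le\sqrt{2\ln(2|A|)}\,\max_{r\in A}|r|$$

(see, e.g., [3]). By symmetrization and (a), the expectation in the lemma is therefore at most $2\varepsilon_nU$. The same argument applied to $Z^2=\zeta^21_S$, with $Z^4\le B^2Z^2$, gives $U^2\le s^2+2\varepsilon_nBU$. Hence $U\le s+2B\varepsilon_n$. □

**Theorem 3.2.** *For all $d,n\ge1$, $\ \sigma_{2n}^\infty(f)\le6\varepsilon_nV_2(f)$.*

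**Proof.** In the proof of Theorem 2.2, replace $Z$ by zero when $|a(y)|\le2\varepsilon_n$. By (2), this changes $\mathbb EZ(x)$ by at most $2\varepsilon_n$. Apply Lemma 3.1 with $s=1$ and $B=1/(2\varepsilon_n)$. □

For the rest of this section, let $d\ge2$ and $1\le p<2$, and put

$$\delta=\frac1d\Big(\frac1p-\frac12\Big),\qquad\rho=\frac12+\delta,\qquad\gamma=\frac{1-\rho p}3.$$

Since $1-\rho p=(1-p/2)(1-1/d)$, both $\delta$ and $\gamma$ are positive.

A *system* of size $N$ and depth at most $D$ consists of slabs $S_i$ and numbers $\tau_i>0$, $a_i\in\mathbb R$, $1\le i\le N$, such that

$$\sum\tau_i|a_i|^p\le1,\qquad \sum\tau_i1_{S_i}\le D\ \text{ on }\mathbb R^d.$$

Its *sum* is the function $\sum\tau_ia_i1_{S_i}$. We repeatedly reduce the size by chaining and partial coloring, as in discrepancy theory [16] and in Siegel's treatment of variation spaces [19]. Here the depth enters the covering estimate, so it must be controlled as well.

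**Lemma 3.3.** *A system of size $N\ge200$ and depth at most $D\le3$ can be replaced by one of size at most $7N/8$ and depth at most $D+CN^{-\gamma}$, so that the sum changes by at most $CN^{-\rho}$ in the sup norm.*

**Proof.** Delete the terms with $|a_i|\le N^{-\rho}$. This changes the sum by at most $3N^{-\rho}$, so we may assume that more than $7N/8$ terms remain. These satisfy $\sum\tau_i\le N^{\rho p}$. Let $I$ be the set of remaining indices for which

$$\tau_i|a_i|^p\le8/N,\qquad\tau_i\le8N^{\rho p-1}.$$

Each condition excludes at most $N/8$ indices, so $|I|\ge N/2$. Define

$$r_x=(\tau_ia_i1_{S_i}(x))_{i\in I},\qquad z_x=(\tau_i1_{S_i}(x))_{i\in I}.$$

Then $|z_x|^2\le24N^{\rho p-1}$, and

$$|r_x-r_y|^2\le\frac8N\sum_{i\in I}\tau_i|a_i|^{2-p}\,|1_{S_i}(x)-1_{S_i}(y)|.\tag{3}$$

Fix an integer $M\ge1$ and let $t=M^{-1/(pd)}$. By the depth bound, the terms with $|a_i|\le t$ contribute at most $6t^{2-p}$ to the sum in (3). For each other term, give the weight $\tau_i|a_i|^{2-p}$ to each of the at most two half-spaces defining $S_i$. The total weight is at most $2t^{2-2p}$, since $p\ge1$. By (b), there is a set of at most $M$ points such that, for every $x$, these terms contribute at most $Ct^{2-2p}M^{-1/d}=Ct^{2-p}$ for some $y$ in the set. As $t^{2-p}=M^{-2\delta}$, the finite set $R=\{r_x:x\in\mathbb R^d\}$ has a net of at most $M$ elements and radius $CN^{-1/2}M^{-\delta}$.

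Let $M_0=\lfloor N/200\rfloor$ and let $R_k\subset R$ be such a net for $M=2^kM_0$, $k\ge0$. Stop at an index for which $R_k=R$. For $k\ge1$ and $r\in R_k$, choose $r^*\in R_{k-1}$ with $|r-r^*|\le CN^{-\rho}2^{-k\delta}$. Apply (c) in $\mathbb R^I$ to the following vectors:

- the elements of $R_0$ and the vector $(\tau_i|a_i|^p)_{i\in I}$, with $b=0$;
- the differences $r-r^*$, $r\in R_k$, $k\ge1$, with $b=4\sqrt{k\ln4}$;
- the distinct vectors $z_x$, with $b=4\sqrt{d\ln(2N+1)}$.

By (a), the sum of the numbers $\exp(-b^2/16)$ is at most

$$(M_0+1)+\sum_{k\ge1}2^kM_04^{-k}+1=2M_0+2\le N/32\le|I|/16,$$

so (c) applies. Changing the sign of $\chi$ if necessary, we may assume that at least $N/8$ coordinates equal $-1$.

Replace $\tau_i$ by $(1+\chi_i)\tau_i$ for $i\in I$, and discard the zero terms. The size is now at most $7N/8$, and $\sum\tau_i|a_i|^p$ is unchanged. The depth increases by at most

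$$\max_x|\chi\cdot z_x|\le C(N^{\rho p-1}\ln N)^{1/2}\le CN^{-\gamma}.$$

The sum changes at $x$ by $\chi\cdot r_x$. Following the chain from $r_x$ down to $R_0$ gives

$$|\chi\cdot r_x|\le CN^{-\rho}\sum_{k\ge1}\sqrt k\,2^{-k\delta}\le CN^{-\rho}.\qquad\square$$

**Theorem 3.4.** *If $d\ge2$ and $1\le p<2$, then for $n\ge1$*

$$\sigma_n^\infty(f)\le C\,V_p(f)\,n^{-1/2-(1/p-1/2)/d}.$$

**Proof.** Consider a representation with $\int|a|^pd\tau=1$, and let $\eta>0$. Draw $y_1,\dots,y_N$ independently from $|a|^pd\tau$. Keep those with $|a(y_i)|>\eta$, and put $S_i=S_{y_i}$, $a_i=a(y_i)$ and $\tau_i=N^{-1}|a_i|^{-p}$. Then $\sum\tau_i|a_i|^p\le1$.

Both $\sum\tau_i1_{S_i}$ and $\sum\tau_ia_i1_{S_i}$ are empirical means of the kind in Lemma 3.1, with $B=\eta^{-p}$ and $B=\eta^{1-p}$, respectively. The first has expectation at most $1$, and the second has expectation within $\eta$ of $f$. For large $N$ we thus obtain a system of depth at most $2$ whose sum is uniformly within $2\eta$ of $f$.

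With $C$ as in Lemma 3.3, choose $n_0\ge200$ so that $C\sum_{k\ge0}(n_0(8/7)^k)^{-\gamma}\le1$. Given $n\ge n_0$, apply that lemma until the size is at most $n$. The sizes to which it is applied exceed $n$, and each is at most $7/8$ of the preceding one. Hence the depth never exceeds $3$, and the changes in the sum total at most $Cn^{-\rho}$. Letting $\eta\to0$ gives $\sigma_{2n}^\infty(f)\le Cn^{-\rho}$. The remaining cases follow from monotonicity in $n$ and $\|f\|_{\sup}\le1$. □

## 4. Upper bounds on the norm of a weight function

In this section we construct slab representations from the Fourier transform $\hat f(\xi)=\int f(x)e^{-ix\cdot\xi}dx$. The construction does not depend on the parity of $d$.

Let $\omega_d=2\pi^{d/2}/\Gamma(d/2)$ be the measure of $S^{d-1}$, let $A_j=\{\xi:2^{j-1}\le|\xi|<2^j\}$, and put

$$c_d=\Big(\frac{\omega_d}{(2\pi)^d}\Big)^{1/2},\qquad \|f\|_{\mathcal B}=\sum_{j\in\mathbb Z}\Big(\frac1{(2\pi)^d}\int_{A_j}|\xi|^d|\hat f(\xi)|^2d\xi\Big)^{1/2}.$$

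Let $\mathcal B$ consist of those $f\in C_0$ whose distributional Fourier transform agrees, away from the origin, with a function for which this sum is finite. This is the homogeneous Besov space $\dot B^{d/2}_{2,1}$. By the Cauchy–Schwarz inequality, that function is integrable. Its inverse transform differs from $f$ by a polynomial in $C_0$, and so equals $f$.

**Theorem 4.1.** *For $d\ge1$ and $f\in\mathcal B$, $\ V_2(f)\le\frac\pi2c_d\|f\|_{\mathcal B}$.*

**Proof.** Let $h>0$, and let $g\in C_0$ have $\hat g\in L_2$ supported in a compact subset of $\{0<|\xi|<2\pi/h\}$. For $(v,b)\in S^{d-1}\times\mathbb R$, put

$$S_{v,b}=\{x:b-h/2\le v\cdot x<b+h/2\},\qquad d\tau=\frac{dv\,db}{\omega_dh}.$$

The slabs containing any given point have $\tau$-measure $1$. For almost every $v$, define

$$a(v,b)=\frac{c_d^2}2\int_{\mathbb R}|r|^{d-1}\hat g(rv)\,\frac{hr/2}{\sin(hr/2)}\,e^{irb}\,dr.\tag{4}$$

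This is real because $g$ is real. The mean of $e^{irb}$ over $|b-v\cdot x|\le h/2$ is $e^{irv\cdot x}\sin(hr/2)/(hr/2)$. Hence, by polar coordinates,

$$\int a\,1_{S_{v,b}}(x)\,d\tau=\frac1{2(2\pi)^d}\int_{S^{d-1}}\int_{\mathbb R}|r|^{d-1}\hat g(rv)e^{irv\cdot x}\,dr\,dv=g(x).$$

Plancherel's theorem in the variable $b$ gives

$$\int a^2d\tau=\frac\pi2\,\frac{c_d^2}{(2\pi)^d}\int|\xi|^d|\hat g(\xi)|^2\,\frac{h|\xi|/2}{\sin^2(h|\xi|/2)}\,d\xi.\tag{5}$$

Now take $\hat g=\hat f1_{A_j}$ and $h=2^{-j}\pi$, so that $y=h|\xi|/2$ lies in $[\pi/4,\pi/2]$. On this interval $\sin^2y\ge2y/\pi$, since $\sin^2$ is concave there and equality holds at both ends. The last factor in (5) is thus at most $\pi/2$. Take square roots and sum over $j$ by Lemma 2.1. □

Together with Theorems 2.2 and 3.2, this gives our extension of (1).

**Corollary 4.2.** *Let $d,n\ge1$ and $f\in\mathcal B$. Then*

$$\sigma_n(f)\le\frac\pi{\sqrt2}\,c_d\|f\|_{\mathcal B}\,(n+1)^{-1/2},$$

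*and the same bound holds for the error in $L_2(\mu)$, for every Borel probability measure $\mu$. Moreover,*

$$\sigma_{2n}^\infty(f)\le14\,c_d\|f\|_{\mathcal B}\Big(\frac{d\ln(4n+2)}n\Big)^{1/2}.$$

For other exponents we use a smooth decomposition. Fix a smooth real radial function $\varphi$, supported in $\{1/2\le|\xi|\le2\}$, with $\sum_j\varphi(2^{-j}\xi)=1$ for $\xi\ne0$. Let $\Delta_j$ have multiplier $\varphi(2^{-j}\xi)$, and let $\|f\|_{\dot B^s_{p,q}}$ be the $\ell_q(\mathbb Z)$-norm of the sequence $2^{js}\|\Delta_jf\|_p$. We regard $\dot B^{d/p}_{p,1}$ as a subspace of $C_0$. By Nikol'skii's inequality, these spaces increase with $p$, and $f=\sum\Delta_jf$ uniformly for each of their members.

**Theorem 4.3.** *Let $d\ge2$, $n\ge1$, and let $f\in C_0$ satisfy $\|f\|_{\dot B^{d/p}_{p,1}}\le1$.*

(i) *If $1\le p<2$, then $\sigma_n^\infty(f)\le Cn^{-1/2-(1/p-1/2)/d}$.*

(ii) *If $2\le p<\infty$, then $\sigma_n(f)\le Cn^{-1/p}$ and $\sigma^\infty_n(f)\le C(n^{-1}\ln(2n))^{1/p}$.*

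**Proof.** Choose a smooth even function $\kappa$ on $\mathbb R$, supported in $\{1/4\le|r|\le4\}$ and equal to $1$ for $1/2\le|r|\le2$.

(i) Take $h=1$ and insert the factor $\kappa(r)$ in (4). The linear map $g\mapsto a$ so defined is bounded from $L_2(\mathbb R^d)$ to $L_2(\tau)$, by the computation (5). For $g\in L_1$ it has the form

$$a(v,b)=\int g(x)k(b-v\cdot x)\,dx$$

with $k$ a Schwartz function, so it is also bounded from $L_1(\mathbb R^d)$ to $L_1(\tau)$. By the Riesz–Thorin theorem it is bounded from $L_p(\mathbb R^d)$ to $L_p(\tau)$.

The function $g=\Delta_0f$ belongs to $L_p\cap L_2$, and for it the factor $\kappa$ has no effect. Thus $V_p(\Delta_0f)\le C\|\Delta_0f\|_p$. By dilation, $V_p(\Delta_jf)\le C2^{jd/p}\|\Delta_jf\|_p$. Apply Lemma 2.1 and Theorem 3.4.

(ii) Let $\beta_j=2^{jd/p}\|\Delta_jf\|_p$ and $t>0$. Write $\Delta_jf=g_j+h_j$, where $g_j=\Delta_jf$ on the set $\{|\Delta_jf|>t\beta_j\}$ and $g_j=0$ elsewhere. Then

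$$2^{jd/2}\|g_j\|_2\le t^{1-p/2}\beta_j,\qquad\|h_j\|_\infty\le t\beta_j.$$

Let $T_j$ have multiplier $\kappa(2^{-j}|\xi|)$, so that $\Delta_jf=T_jg_j+T_jh_j$. Theorem 4.1 and Lemma 2.1 give $V_2(\sum T_jg_j)\le Ct^{1-p/2}$, while $\|\sum T_jh_j\|_{\sup}\le Ct$. Use Theorem 2.2 with $t=n^{-1/p}$, and Theorem 3.2 with $t=(n^{-1}\ln(2n))^{1/p}$. □

The closest earlier results concern a fixed bounded domain. Petrushev [17] proved the $L_2$ rate $n^{-s/d}$ for $H^s$ on a ball, $s\le(d+1)/2$. At $s=d/2$ this is $n^{-1/2}$, but for a general $\Omega$ the resulting estimate involves the volume of a ball containing $\Omega$ rather than $\lambda(\Omega)$, so it does not bound $\sigma_n$. Mao, Siegel and Xu [15] showed that $H^{(d+1)/2}$ on a ball has finite half-space variation.

For powers of the ReLU, Li and Wang [9] embedded the critical Besov spaces with $p\le1$ into the variation space. Wang [20] found their approximation exponents for $p<1$ under a bound on the coefficients. One branch of his exponent, formally specialized to Heaviside units and $L_2$-error, is the expression in (i). Random sampling of localized ridge functions was used on compact domains by Maiorov and Meir [13], and sampling of slabs by Liao and Ming [10].

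## 5. Lower bounds

In this section we show that the bounds on $\sigma_n$ cannot be improved. No restriction is placed on the coefficients of the approximants. All the examples are rows of bumps along the first coordinate vector $e_1$.

**Lemma 5.1.** *Let $\phi\in C_0$ with $\phi(0)=1$, let $K=2(n+1)$, and put $f_L=\sum_{k=1}^K(-1)^k\phi(\cdot-kLe_1)$. Then $\liminf_{L\to\infty}\sigma_n(f_L)\ge2^{-1/2}$.*

**Proof.** Given $\eta>0$, choose a ball $B$ about $0$ on which $|\phi-1|\le\eta$. For large $L$, the balls $B+kLe_1$ are disjoint and $|f_L-(-1)^k|\le2\eta$ on the $k$th. Let $\Omega$ be their union.

Let $g\in\operatorname{span}_n\mathcal H_d$ and $x\in B$. A Heaviside wave changes value at most once along a line. Hence the sequence $g(x+kLe_1)$, $1\le k\le K$, splits into at most $n+1$ constant blocks. On a block of length $l$, its squared distance from the sequence $(-1)^k$ is at least $l-1$. The total is at least $K-n-1=K/2$. Integration over $B$ gives $\sigma_n(f_L)\ge2^{-1/2}-2\eta$. □

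**Theorem 5.2.** *For all $d,n\ge1$,*

$$\frac{\sqrt{\ln2}}2\,\frac{c_d}{\sqrt{n+1}}\ \le\ \sup_{\|f\|_{\mathcal B}\le1}\sigma_n(f)\ \le\ \frac\pi{\sqrt2}\,\frac{c_d}{\sqrt{n+1}}.$$

**Proof.** The upper bound is Corollary 4.2. For the lower bound, let $\hat\phi=(c_d^2\ln2)^{-1}|\xi|^{-d}1_{A_0}$. Then $\phi(0)=1$ and $\|\phi\|_{\mathcal B}^2=(c_d^2\ln2)^{-1}$. Only the shell $A_0$ contributes to $\|f_L\|_{\mathcal B}$, and the cross terms in its square tend to zero by the Riemann–Lebesgue lemma. Thus $\|f_L\|_{\mathcal B}^2\to2(n+1)/(c_d^2\ln2)$, and Lemma 5.1 applies. □

Let $\mathcal S_0$ denote the Schwartz functions whose Fourier transform has compact support not containing the origin. For $\phi\in\mathcal S_0$, $L\ge1$, $1\le p\le\infty$ and any signs,

$$\Big\|\sum_{k=1}^K\pm\phi(\cdot-kLe_1)\Big\|_{\dot B^{d/p}_{p,1}}\le C_\phi K^{1/p}.\tag{6}$$

Indeed, only a fixed finite set of dyadic blocks occurs, and each has $L_1$-norm $O(K)$ and sup norm $O(1)$. For large $L$, the total variation of $f_L$ along the axis is at least $K$, and this bounds its half-space variation from below. So for $p>1$ the norm in (6) does not control half-space variation.

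For $p<2$ we shall measure the error with a weight. The next lemma converts such a bound into one for sets.

**Lemma 5.3.** *Let $f\in C_0$, and let $\mu$ be a probability measure with positive density on $\mathbb R^d$. If $\|f-g\|_{L_2(\mu)}\ge\eta$ for all $g\in\mathbb R+\operatorname{span}_n\mathcal H_d$, then $\sigma_n(f)\ge\eta$.*

**Proof.** There are normalized Lebesgue measures $\mu_k$ on finite unions of balls that converge weakly to $\mu$: replace the atoms of empirical measures by small disjoint balls of equal radius. Suppose $\sigma_n(f)<\eta'<\eta$. Choose

$$g_k(x)=\sum_{i=1}^nb_{k,i}\,\vartheta(P_{k,i}\cdot(x,1)),\qquad P_{k,i}\in S^d,$$

with $\|f-g_k\|_{L_2(\mu_k)}\le\eta'$. Passing to a subsequence, assume $P_{k,i}\to P_i$.

The open set $U=\{x:P_i\cdot(x,1)\ne0\text{ for all }i\}$ has full measure and finitely many components. On any compact subset of $U$, for large $k$, $g_k$ agrees with $\tilde g_k=\sum_ib_{k,i}\vartheta(P_i\cdot(x,1))$. The $\tilde g_k$ are constant on each component and lie in one finite-dimensional subspace of $\mathbb R+\operatorname{span}_n\mathcal H_d$.

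Fix a closed ball in each component. Its $\mu_k$-measure is eventually bounded below, so the $\tilde g_k$ are uniformly bounded on $U$. A subsequence therefore converges uniformly on $U$ to some $g$ in that subspace. For $\chi\in C_c(U)$ with $0\le\chi\le1$,

$$\int\chi|f-g|^2d\mu=\lim_k\int\chi|f-g_k|^2d\mu_k\le\eta'^2.$$

Letting $\chi$ increase to $1_U$ gives a contradiction. □

We also need the spectrum of the hemispherical transform; see [18] or [1, Appendix D]. The operator

$$T\psi(P)=\int_{S^d}\operatorname{sgn}(P\cdot X)\psi(X)\,dX$$

multiplies spherical harmonics of odd degree $l$ by numbers whose absolute values lie between $cl^{-(d+1)/2}$ and $Cl^{-(d+1)/2}$. Hence every smooth odd function $\Psi$ on $S^d$ equals $T\psi$ for an odd $\psi$ with

$$\|\psi\|_{L_2(S^d)}\le C\|\Psi\|_{H^{(d+1)/2}(S^d)}.\tag{7}$$

**Theorem 5.4.** *Let $d\ge2$ and $1\le p<\infty$. With constants independent of $n$,*

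$$\sup_{\|f\|_{\dot B^{d/p}_{p,1}}\le1}\sigma_n(f)\asymp\begin{cases}n^{-1/2-(1/p-1/2)/d},&p<2,\\ n^{-1/p},&p\ge2.\end{cases}$$

*For $p<2$ the same holds with $\sigma_n^\infty$ in place of $\sigma_n$.*

**Proof.** Theorem 4.3 gives the upper bounds. Lemma 5.1 and (6) give the lower bound $cn^{-1/p}$. For $p<2$, we test against a function supported on parameter cells that the approximant does not use. This is a familiar device in discrepancy theory [16]; compare the cell counting in [20].

Fix a nonzero real even function $u$ on $\mathbb R$ with $\hat u\in C_c^\infty(\mathbb R\setminus\{0\})$, and let $\phi(x)=\int_{S^{d-1}}u(v\cdot x)\,dv$. Then $\hat\phi$ is a multiple of $|\xi|^{1-d}\hat u(|\xi|)$, so $\phi\in\mathcal S_0$. Choose $t_0$ and $\eta>0$ such that $u'\ge2\eta$ on $J=[t_0-\eta,t_0+\eta]$. Then fix $L\ge1$ such that

$$\sum_{k\ne0}|u'(t+kl)|\le\eta\qquad(t\in J,\ l\ge L/2).$$

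For $K$ a power of two, put $f(x)=\sum_{k=1}^K\phi(Kx-kLe_1)$. By (6) and dyadic dilation invariance, $\|f\|_{\dot B^{d/p}_{p,1}}\le CK^{1/p}$. Also

$$f(x)=\int w(v,t)\vartheta(v\cdot x-t)\,dv\,dt,\qquad w(v,t)=K\sum_{k=1}^Ku'(Kt-kLv_1).$$

The weight $w$ is integrable and odd in $(v,t)$. It satisfies $w\ge\eta K$ on

$$G=\{(v,t):v_1\ge1/2,\ Kt-kLv_1\in J\text{ for some }1\le k\le K\}.$$

Take a $1/K$-separated set of at least $cK^{d-1}$ directions with $v_1\ge3/4$. For each direction take the $K$ offsets $t=(t_0+kLv_1)/K$. The resulting points are $c/K$-separated, they lie in a compact set independent of $K$, and their $c/K$-neighborhoods lie in $G$.

The map $\iota(v,t)=(v,-t)/\sqrt{1+t^2}$ is a diffeomorphism of $S^{d-1}\times\mathbb R$ onto $S^d\setminus\{\pm e_{d+1}\}$. Hence $\iota(G)$ contains at least $c'K^d$ disjoint caps of radius $c''/K$, where $c',c''>0$ do not depend on $K$. These caps lie in the hemisphere where the first coordinate is positive. Let $K\ge1$ be the least power of two with $c'K^d\ge2n$.

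Let $g=b_0+\sum_{i=1}^nb_i\vartheta(v^{(i)}\cdot x-t_i)$. Each pair $\pm\iota(v^{(i)},t_i)$ meets at most one cap, so at least half of the caps meet none of these pairs. Let $\Psi_+$ be a sum of nonnegative smooth bumps, one supported in each such cap and equal to $1$ on the concentric cap of half the radius, with derivatives of order $m$ bounded by $C_mK^m$. Put $\Psi(P)=\Psi_+(P)-\Psi_+(-P)$. Then $\Psi$ vanishes at $e_{d+1}$ and at each $\iota(v^{(i)},t_i)$. Moreover,

$$\int w\,(\Psi\circ\iota)\,dv\,dt\ge cK,\qquad \|\Psi\|_{H^{(d+1)/2}}\le\|\Psi\|_{L_2}^{1/2}\|\Psi\|_{H^{d+1}}^{1/2}\le CK^{(d+1)/2}.$$

Let $\psi$ be as in (7). Identify $\mathbb R^d$ with the open upper hemisphere $S_+$ by $X=(x,1)/\sqrt{1+|x|^2}$, and let $\mu$ be normalized surface measure on $S_+$. Since $\psi$ is odd,

$$\int_{S_+}\psi\,dX=\tfrac12\Psi(e_{d+1})=0,\qquad\int_{S_+}\vartheta(v\cdot x-t)\,\psi\,dX=\tfrac14\Psi(\iota(v,t)).$$

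Therefore $\int_{S_+}g\psi\,dX=0$, whereas $\int_{S_+}f\psi\,dX\ge cK$ by Fubini's theorem. By (7) and the Cauchy–Schwarz inequality, $\|f-g\|_{L_2(\mu)}\ge cK^{(1-d)/2}$. Lemma 5.3 now gives

$$\sigma_n(f)\ge cK^{(1-d)/2-1/p}\,\|f\|_{\dot B^{d/p}_{p,1}}.$$

Since $K\asymp n^{1/d}$, this is the required bound. □

**Corollary 5.5.** *Let $d\ge1$, $s\in\mathbb R$ and $1\le p,q\le\infty$. There is a constant $C$ such that*

$$\sigma_n(f)\le C\|f\|_{\dot B^s_{p,q}}\,n^{-1/2}\qquad(f\in\mathcal S_0,\ n\ge1)$$

*if and only if $s=d/p$, $p\le2$ and $q=1$. All these spaces are contained in $\mathcal B$.*

**Proof.** The inclusion follows from Nikol'skii's inequality, and sufficiency then follows from Corollary 4.2.

Conversely, $\sigma_n$ is dilation invariant and, by Lemma 5.1, does not vanish identically on $\mathcal S_0$. This forces $s=d/p$. Lemma 5.1 and (6) then force $p\le2$.

Suppose $q>1$. Take $\phi\in\mathcal S_0$ with $\phi(0)=1$, and put $\phi_N=N^{-1}\sum_{j=1}^N\phi(2^j\cdot)$. Then $\phi_N(0)=1$. Each dyadic block involves a bounded number of summands, so $\|\phi_N\|_{\dot B^{d/p}_{p,q}}=O(N^{1/q-1})$. For fixed $n$, Lemma 5.1 applied to $\phi_N$ gives functions of arbitrarily small norm with $\sigma_n\ge1/2$, a contradiction. □

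For $p\ge2$, our upper and lower bounds in the sup norm differ by a factor of order $(\ln n)^{1/p}$. We do not know whether this factor is needed when $d\ge2$.

## 6. Comparison with the Sobolev seminorm

In this section we show that $\mathcal B$ contains the class treated in [6], and its analogue for even $d$, whenever $d\ge2$. Embeddings of $L_1$-Sobolev spaces into Besov spaces with third index $1$ are due to Kolyada; see [8]. We include a proof in order to track the dependence on $d$.

**Theorem 6.1.** *Let $d\ge2$, and let $f\in C_0$ have integrable weak derivatives of order $d$. Then $f\in\mathcal B$ and*

$$c_d\|f\|_{\mathcal B}\le17\,d^{3/2}\Big(\frac e{2\pi^3}\Big)^{d/4}\|f\|_{d,1,\infty}.$$

**Proof.** The transform $\hat f$ is continuous away from the origin. By mollification and Fatou's lemma, we may assume that $f$ is smooth and that all its derivatives lie in $C_0$. Let $Q_i=\{\xi:|\xi_i|=\max_k|\xi_k|\}$, and define

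$$N_i(F)=\sum_j\Big((2\pi)^{-d}\int_{A_j\cap Q_i}|\xi_i|^{2-d}|F(\xi)|^2d\xi\Big)^{1/2}.$$

Since $|\xi|\le\sqrt d\,|\xi_i|$ on $Q_i$,

$$\|f\|_{\mathcal B}\le d^{d/4}\sum_{i=1}^dN_i\big(\widehat{\partial_i^{d-1}f}\big).\tag{8}$$

Fix $i$ and let $g=\partial_i^{d-1}f$. Put $E_t=\{g>t\}$ for $t>0$ and $E_t=\{g<t\}$ for $t<0$. These are bounded open sets. Let $P_k(t)$ be the integral, over the lines parallel to $e_k$, of the number of solutions of $g=t$ on the line. Banach's indicatrix formula gives $\int P_k(t)\,dt=\|\partial_kg\|_1$. Thus

$$P(t):=\frac12P_i(t)+\frac1{2d}\sum_kP_k(t)\quad\text{satisfies}\quad\int P(t)\,dt\le\|f\|_{d,1,\infty}.$$

Consider a nonempty $E=E_t$ with $P=P(t)<\infty$. Working on each line gives

$$\|1_E(\cdot+he_i)-1_E\|_1\le|h|P_i.\tag{9}$$

The projection of $E$ along $e_k$ has measure at most $P_k/2$. By the Loomis–Whitney inequality, $\lambda(E)^{d-1}\le\prod_k(P_k/2)\le P^d$.

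For $m\in\mathbb Z$, put $R=2^m\pi P^{-1/(d-1)}$ and

$$D_m=Q_i\cap\{R\le|\xi_i|<2R\},\qquad I_m=(2\pi)^{-d}\int_{D_m}|\xi_i|^{2-d}|\hat1_E|^2d\xi.$$

From $|\hat1_E|\le\lambda(E)$ we get

$$I_m\le\tfrac32\pi^{-d}R^2\lambda(E)^2\le\tfrac32\pi^{2-d}4^mP^2.$$

On the other hand, for $h=2\pi/(3R)$, the Fourier multiplier of the difference in (9) has squared modulus $2-2\cos(h\xi_i)\ge3$ on $D_m$. Plancherel's theorem and (9) then give

$$I_m\le R^{1-d}P_i\le2\pi^{1-d}2^{-m(d-1)}P^2.$$

Using the first bound for $m<0$ and the second for $m\ge0$, we find $\sum_m\sqrt{I_m}\le13\pi^{-d/2}P$. Each $D_m$ meets at most $3+\frac12\log_2d\le3\sqrt d$ of the shells $A_j$. By the Cauchy–Schwarz inequality,

$$N_i(\hat1_{E_t})\le13\sqrt3\,d^{1/4}\pi^{-d/2}P(t).$$

Now $g=\int\operatorname{sgn}(t)1_{E_t}\,dt$. By (9), the corresponding formula for $g(\cdot+he_i)-g$ converges absolutely in $L_1$. Taking Fourier transforms shows that $\hat g(\xi)=\int\operatorname{sgn}(t)\hat1_{E_t}(\xi)\,dt$ when $\xi_i\ne0$. Minkowski's inequality and (8) yield

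$$\|f\|_{\mathcal B}\le13\sqrt3\,d^{5/4}d^{d/4}\pi^{-d/2}\|f\|_{d,1,\infty}.$$

Finally, Stirling's inequality

$$\Gamma(d/2)\ge(4\pi/d)^{1/2}\Big(\frac d{2e}\Big)^{d/2}\tag{10}$$

gives $c_d\le(d/\pi)^{1/4}(e/(2\pi d))^{d/4}$, and $13\sqrt3\,\pi^{-1/4}<17$. □

**Corollary 6.2.** *Under the hypotheses of Theorem 6.1, for $n\ge1$,*

$$\sigma_n(f)\le38\,d^{3/2}\Big(\frac e{2\pi^3}\Big)^{d/4}\|f\|_{d,1,\infty}\,n^{-1/2}.$$

This is (1) with no parity assumption and no prescribed rate of decay. The exponential base is about $0.458$, compared with $0.658$ for $k_d$; we do not claim that it is optimal. For small odd $d$, the constant $k_d$ is smaller than the one above. For every odd $d$, including $d=1$, Theorem 2.2 applied to the weight function of [6] recovers (1) within a factor $\sqrt2$.

## 7. Approximation of the Gaussian

As an illustration of the constants, we estimate the norm of $\gamma_d(x)=\exp(-|x|^2)$ directly.

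**Proposition 7.1.** *For every $d\ge1$, $\ c_d\|\gamma_d\|_{\mathcal B}\le2.2\,d^{1/4}$.*

**Proof.** Put $F(r)=2(r/2)^de^{-r^2/4}/\Gamma(d/2)$, so that $\int_0^\infty F\,dr/r=1$. Since $\hat\gamma_d(\xi)=\pi^{d/2}e^{-|\xi|^2/4}$,

$$c_d\|\gamma_d\|_{\mathcal B}=\sum_j\Big(\int_{2^{j-1}}^{2^j}F^2\,\frac{dr}r\Big)^{1/2}.$$

Write $s=r/\sqrt{2d}$ and $W=\max(s,1/s)$. By (10), $F\le\sqrt{d/\pi}\,(se^{(1-s^2)/2})^d$. As $se^{(1-s^2)/2}\le\min(1,\sqrt e/W)$, we get $WF\le\sqrt{ed/\pi}$. The suprema of $1/W$ over the dyadic intervals have sum at most $5$. By the Cauchy–Schwarz inequality,

$$c_d^2\|\gamma_d\|_{\mathcal B}^2\le5\int_0^\infty WF^2\,\frac{dr}r\le5\sqrt{ed/\pi}<(2.2)^2\sqrt d.\qquad\square$$

Inserting this in Corollary 4.2 gives the following.

**Corollary 7.2.** *For all $d,n\ge1$,*

$$\sigma_n(\gamma_d)\le5\,d^{1/4}n^{-1/2},\qquad\sigma^\infty_{2n}(\gamma_d)\le31\,d^{3/4}\Big(\frac{\ln(4n+2)}n\Big)^{1/2}.$$

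The corresponding bounds in [6], for odd $d$, have orders $d^{3/4}n^{-1/2}$ and $d^{5/4}n^{-1/2}$. The first estimate above gains a factor of order $\sqrt d$ for every $n$. The second gains a factor of order $\sqrt{d/\ln(4n+2)}$, and so is an improvement until $n$ is exponentially large in $d$.
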